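\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

\title{A short proof of the stability of particle algorithms\\
with path-dependent potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chopin, Del Moral and Rubenthaler bounded the error of particle
algorithms whose potentials depend on the whole trajectory of a Markov
chain. They assumed that the Markov kernels are mixing, and that the
potentials are bounded above and below and forget the past
exponentially fast. We prove a sharper form of their theorem, under the
same hypotheses, from two elementary lemmas. The proof needs no Hilbert
metric, no auxiliary particle system and no coupling. As a by-product,
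we show that when the constants in the hypotheses are uniform in time,
the error on the last $p$ states is $O(p/\sqrt N)$ for $N$ particles,
uniformly in time.
\end{abstract}

\section{Introduction}

Particle algorithms approximate a Feynman-Kac formula by repeated
sampling and reweighting, and the purpose of their stability theory is
to show that the sampling errors do not accumulate. For potentials that
depend on the current state, this was done under mixing conditions by
\citet{DG} and \citet{LO}; see also \citet[Section 7.4.3]{DM}. Results
for non-compact spaces may be found in \citet{Wh}, \citet{DMO} and
\citet{DGe}.

In the mixture Kalman filter of \citet{CL}, on the other hand, the
weight of a particle is a function of its entire past. Such algorithms
were analysed by \citet{CDR}, whose main result (Theorem 7 there) is an
explicit bound on the particle error. Their proof, the only one known to
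us, has six lemmas. It introduces a filter whose potentials are
truncated to the last $p$ states, and an artificial particle system for
that filter, which is then coupled with the actual one. Truncation and
sampling errors are propagated by separate arguments. Both pass from
total variation to the Hilbert metric and back, by means of comparison
and contraction estimates taken from \citet{LO}.

In this paper, we apply the truncated potentials to the test function
only, and leave the particles on path space. The test function is
transported backwards in time, and integrated at each step against the
actual particle system. Each increment of the resulting scalar sequence
is a ratio, whose denominator is computed with the true weights. Its
numerator splits into a truncation term, which is bounded pointwise by a
small multiple of the denominator, and an average of independent centred
variables. This one identity takes the place of the artificial system
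and the coupling, and it covers the exact filter as the case $N=\infty$.
It then remains to bound the oscillation of the transported function,
which comes down to an inequality between real numbers.

Several ingredients are borrowed. The truncation, and the remark that
the truncated model mixes over blocks of length $p$, are due to
\citet{CDR}. Bounding a telescopic sum through the oscillations of
backward functions is the classical method of \citet{DG} and \citet{DM}.
The contraction of oscillations is an inequality of \citet{Ho}, the
counterpart of the theorem of \citet{Bi}; see \citet{EN}. We prove the
case we need in one display. The recursion behind our last theorem is an
analytic form of the coupling used by \citet{BFG} for chains with
complete connections. No result of these papers is assumed below.

Section \ref{sec:model} sets out the hypotheses and defines the backward
functions. Section \ref{sec:local} bounds the local error, and Section
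\ref{sec:contraction} gives the contraction estimate. Section
\ref{sec:main} combines the two to obtain the main theorem and its
time-uniform corollary. Section \ref{sec:direct} is a complement, which
reuses the local estimate to reach the rate $1/\sqrt N$ when the
constants are uniform in time.

\section{Model and notations\label{sec:model}}

Let $(\Lambda_n)_{n\ge0}$ be a Markov chain on a complete separable
metric space $E$, with initial law $\zeta$ and kernels $Q_n$. For
$n\ge1$, the potential $\Psi_n$ is a function of the path
$\lambda_{0:n}=(\lambda_0,\ldots,\lambda_n)$. In filtering, it is the
likelihood of the $n$th observation given this path and the earlier
observations. The observations are fixed and omitted from the notations;
the constants below may depend on them. All functions are measurable,
and a function of the last few states is always regarded as a function
of the path. Empty products equal one. The hypotheses are those of
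\citet{CDR}.

\begin{hypothesis}
For each $n\ge1$, there are $\varepsilon_n\in(0,1)$ and a nonnegative
measure $\xi_n$ such that
$\varepsilon_n\xi_n\le Q_n(\lambda,\cdot)\le\varepsilon_n^{-1}\xi_n$ for
every $\lambda\in E$.
\end{hypothesis}

\begin{hypothesis}
There are an integer $p_0\ge1$ and constants $\tau\in(0,1)$, $\phi_n>0$
with the following property. Whenever $n\ge p\ge p_0$, some function
$\tilde\Psi_n^p$ of $\lambda_{n-p+1:n}$ satisfies
\[
|\Psi_n-\tilde\Psi_n^p|\le\phi_n\tau^p\,(\Psi_n\wedge\tilde\Psi_n^p).
\]
For $n<p$, we put $\tilde\Psi_n^p=\Psi_n$.
\end{hypothesis}

\begin{hypothesis}
The functions $\Psi_n$ and $\tilde\Psi_n^p$ take their values in
$[1/a_n,b_n]$, for some constants $a_n,b_n\ge1$.
\end{hypothesis}

Let $\bar Q_n$ be the kernel that extends a path by one step:
\[
\bar Q_n(h)(\lambda_{0:n-1})=\int Q_n(\lambda_{n-1},d\lambda_n)\,h(\lambda_{0:n}).
\]
The algorithm with $N$ particles starts from $\pi_0^N=\zeta$. At time
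$n\ge1$, conditionally on the past, it draws $N$ independent paths from
$\pi_{n-1}^N\bar Q_n$, forms their empirical measure $\eta_n^N$, and
sets
\begin{equation}
\pi_n^N(h)=\frac{\eta_n^N(\Psi_nh)}{\eta_n^N(\Psi_n)}.\label{eq:algo}
\end{equation}
We allow $N=\infty$, with $\eta_n^\infty=\pi_{n-1}^\infty\bar Q_n$ and
$1/\sqrt\infty=0$, so that $\pi_n^\infty$ is the exact filter. (In
\citealp{CDR}, $\pi_n^N$ and $\pi_n^\infty$ are written $R_{1:n}^N\zeta$
and $R_{1:n}\zeta$.) The quantity to be bounded is
\[
\mathcal E_{n,N}^p=\sup_f\,\mathbb E\left|\pi_n^N(f)-\pi_n^\infty(f)\right|,
\]
where $f:E^{n+1}\to[-1,1]$ ranges over the functions of the last
$p\wedge(n+1)$ states, and the expectation is over the particles.

We now fix $n\ge1$, $p\ge p_0$ and such a function $f$, and write
$\tilde\Psi_l$ for $\tilde\Psi_l^p$. For $0\le i\le n$ and
$x=\lambda_{0:i}$, define a measure on the continuations of $x$ by
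\begin{equation}
W_x(d\lambda_{i+1:n})=\prod_{l=i+1}^nQ_l(\lambda_{l-1},d\lambda_l)\,
\tilde\Psi_l(\lambda_{0:l}),\label{eq:W}
\end{equation}
and define the backward functions
\[
G_i(x)=W_x(1),\qquad g_i(x)=\frac{W_x(f(x,\cdot))}{W_x(1)}.
\]
Thus $G_n=1$, $g_n=f$ and $|g_i|\le1$. Fubini's theorem gives
\begin{gather}
G_{i-1}=\bar Q_i(\tilde\Psi_iG_i),\qquad
G_{i-1}g_{i-1}=\bar Q_i(\tilde\Psi_iG_ig_i),\label{eq:back}\\
g_i(x)=\frac{W_x(g_k(x,\cdot))}{W_x(1)}\qquad\text{for }i\le k\le n.
\label{eq:tower}
\end{gather}
Our estimates are expressed in terms of
\[
\omega_i=\sup g_i-\inf g_i,\qquad r_i=\frac{\sup G_i}{\inf G_i},
\]
where $r_i$ is finite by Hypothesis 3.

\section{Local error\label{sec:local}}

Consider the scalar sequence
\[
m_i^N=\frac{\pi_i^N(G_ig_i)}{\pi_i^N(G_i)},\qquad0\le i\le n.
\]
Its last term is $\pi_n^N(f)$, and its first term does not depend on
$N$.

\begin{lem}\label{lem:local}
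Let $\theta_i=\|1-\tilde\Psi_i/\Psi_i\|_\infty$. For $1\le i\le n$ and
$1\le N\le\infty$,
\[
\mathbb E\left|m_i^N-m_{i-1}^N\right|
\le\omega_i\left(\theta_i+\frac{a_ib_ir_i}{\sqrt N}\right).
\]
\end{lem}

\begin{proof}
Condition on the particles drawn before time $i$, and set
\[
\nu=\pi_{i-1}^N\bar Q_i,\qquad h=G_i\,(g_i-m_{i-1}^N).
\]
By \eqref{eq:back},
$m_{i-1}^N=\nu(\tilde\Psi_iG_ig_i)/\nu(\tilde\Psi_iG_i)$, which is a
weighted average of $g_i$. Therefore
\[
\nu(\tilde\Psi_ih)=0\qquad\text{and}\qquad|h|\le\omega_iG_i.
\]
By \eqref{eq:algo},
\[
m_i^N-m_{i-1}^N=\frac{\eta_i^N(\Psi_ih)}{\eta_i^N(\Psi_iG_i)}
=\frac{\eta_i^N\bigl((\Psi_i-\tilde\Psi_i)h\bigr)}{\eta_i^N(\Psi_iG_i)}
+\frac{\eta_i^N(\tilde\Psi_ih)}{\eta_i^N(\Psi_iG_i)}.
\]
The first term on the right is at most $\theta_i\omega_i$ in absolute
value, because $|(\Psi_i-\tilde\Psi_i)h|\le\theta_i\omega_i\Psi_iG_i$.

The second term vanishes if $N=\infty$. Otherwise, its numerator is the
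average of $N$ independent centred variables bounded by
$b_i\omega_i\sup G_i$. The standard deviation of this average, and hence
its mean absolute value, is at most $b_i\omega_i\sup G_i/\sqrt N$. The
denominator is at least $\inf G_i/a_i$, and the result follows.
\end{proof}

\section{Contraction properties of the backward functions\label{sec:contraction}}

The mixing and contraction coefficients of \citet{CDR} are
\[
\tilde\varepsilon_{k,p}^2=\frac{\varepsilon_k^2}{\prod_{l=k}^{k+p-2}a_lb_l},
\qquad
\tilde\rho_{k,p}=\frac{1-\tilde\varepsilon_{k,p}^2}{1+\tilde\varepsilon_{k,p}^2}.
\]
Both lie in $(0,1)$.

\begin{lem}\label{lem:contraction}
For $0\le i\le n$,
\[
r_i\le\frac1{\tilde\varepsilon_{i+1,p}^2},\qquad
\omega_i\le2\prod_{j=0}^{\lfloor(n-i)/p\rfloor-1}\tilde\rho_{i+jp+1,p}.
\]
\end{lem}

\begin{proof}
Write $\kappa=\tilde\varepsilon_{i+1,p}^2$. The only factors of
\eqref{eq:W} that can depend on $x$ are $Q_{i+1}$ and the $\tilde\Psi_l$
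with $i<l<i+p$. Changing $x$ alters $Q_{i+1}$ by a factor of at most
$\varepsilon_{i+1}^{-2}$ (Hypothesis 1), and $\tilde\Psi_l$ by a factor
of at most $a_lb_l$ (Hypothesis 3). Hence
\begin{equation}
\kappa W_x\le W_{x'}\le\kappa^{-1}W_x\qquad\text{for all }x,x'\in E^{i+1}.
\label{eq:compare}
\end{equation}
Taking total masses gives the bound on $r_i$.

Since every $\omega_k$ is at most $2$, it remains to show that
$\omega_i\le\tilde\rho_{i+1,p}\,\omega_{i+p}$ when $i+p\le n$. In that
case, neither $f$ nor the factors of \eqref{eq:W} with $l>i+p$ involve
$\lambda_{0:i}$. We may thus write
$g_{i+p}=\inf g_{i+p}+\omega_{i+p}\,\varphi$, where $\varphi$ is a
function of $\lambda_{i+1:i+p}$ with values in $[0,1]$. Take
$x,x'\in E^{i+1}$, and put $s=W_x(\varphi)$ and $t=W_x(1-\varphi)$. By
\eqref{eq:compare}, $W_{x'}(\varphi)\ge\kappa s$ and
$W_{x'}(1-\varphi)\le t/\kappa$, so
\[
\frac{W_x(\varphi)}{W_x(1)}-\frac{W_{x'}(\varphi)}{W_{x'}(1)}
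\le\frac s{s+t}-\frac{\kappa^2s}{\kappa^2s+t}
=\frac{(1-\kappa^2)st}{(1+\kappa)^2st+(\kappa s-t)^2}
\le\frac{1-\kappa}{1+\kappa}.
\]
By \eqref{eq:tower} with $k=i+p$, the difference $g_i(x)-g_i(x')$ is
$\omega_{i+p}$ times the left-hand side. The right-hand side is
$\tilde\rho_{i+1,p}$, as required.
\end{proof}

\section{Main result\label{sec:main}}

Inequality \eqref{eq:CDR} below is Theorem 7 of \citet{CDR}, with its
original constants.

\begin{thm}\label{thm:main}
Under Hypotheses 1--3, for every initial law $\zeta$, all $n,N\ge1$ and
all $p\ge p_0$,
\begin{equation}
\mathcal E_{n,N}^p\le\sum_{i=1}^n
\left(4\phi_i\tau^p+\frac{2a_ib_i}{\tilde\varepsilon_{i+1,p}^2\sqrt N}\right)
\prod_{j=0}^{\lfloor(n-i)/p\rfloor-1}\tilde\rho_{i+jp+1,p}.\label{eq:main}
\end{equation}
In particular, with $\delta_i=3\tau^p\phi_i+4a_ib_i/\sqrt N$,
\begin{equation}
\mathcal E_{n,N}^p\le\frac4{\log3}\sum_{i=1}^n
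\frac{\delta_i}{\tilde\varepsilon_{i+1,p}^2\,\tilde\varepsilon_{i+p+1,p}^2}
\prod_{j=2}^{\lfloor(n-i)/p\rfloor-1}\tilde\rho_{i+jp+1,p}.\label{eq:CDR}
\end{equation}
\end{thm}

\begin{proof}
Since $m_0^N=m_0^\infty$, we have
$\pi_n^N(f)-\pi_n^\infty(f)=(m_n^N-m_0^N)-(m_n^\infty-m_0^\infty)$.
Summing Lemma \ref{lem:local} over $i$, for $N$ and for $\infty$, gives
\begin{equation}
\mathbb E\left|\pi_n^N(f)-\pi_n^\infty(f)\right|
\le\sum_{i=1}^n\omega_i\left(2\theta_i+\frac{a_ib_ir_i}{\sqrt N}\right).
\label{eq:sum}
\end{equation}
By Hypothesis 2, $\theta_i\le\phi_i\tau^p$, and Lemma
\ref{lem:contraction} then yields \eqref{eq:main}.

The bracket in \eqref{eq:main} is at most
$\frac43\delta_i/\tilde\varepsilon_{i+1,p}^2$. To obtain \eqref{eq:CDR},
discard the factors with $j\le1$, and use $4/3\le4/\log3$ and
$\tilde\varepsilon_{i+p+1,p}^2\le1$.
\end{proof}

This completes the proof of the main theorem. The time-uniform estimate
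of \citet[Corollary 8]{CDR} is also recovered with its constants.

\begin{cor}\label{cor:unif}
Assume Hypotheses 1--3, and that
\begin{equation}
a_nb_n\le c,\qquad\varepsilon_n\ge\varepsilon>0,\qquad\phi_n\le\phi
\qquad\text{for all }n.\label{eq:unif}
\end{equation}
Let $u=\log\{4c/(3\phi\sqrt N)\}/\log\tau$ and $p=\lceil u\rceil$. If
$N$ is so large that $u\ge3\vee p_0$, then, for all $n$,
\[
\mathcal E_{n,N}^p\le C(\log N+D)\left(\frac1{\sqrt N}\right)^{1+3\log c/\log\tau},
\]
where
\[
C=\frac{16}{\varepsilon^6c^2\log(1/\tau)}
\left(\frac{4c}{3\phi}\right)^{3\log c/\log\tau},\qquad
D=2\log\frac{3\phi}{4c\tau}.
\]
The bound tends to zero as $N\to\infty$ when $\tau c^3<1$.
\end{cor}

\begin{proof}
We have $\tilde\varepsilon_{k,p}^2\ge\varepsilon^2c^{1-p}$ and
$\tilde\rho_{k,p}\le1-\varepsilon^2c^{1-p}$. Each value of
$\lfloor(n-i)/p\rfloor$ occurs at most $p$ times, so the products in
\eqref{eq:main} add up to at most $pc^{p-1}/\varepsilon^2$. Using
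$\tau^p\le4c/(3\phi\sqrt N)$, and then $p\le u+1$ and $u\ge3$, we get
\[
\mathcal E_{n,N}^p
\le\frac{pc^{p-1}}{\varepsilon^2}
\left(4\phi\tau^p+\frac{2c^p}{\varepsilon^2\sqrt N}\right)
\le\frac{8pc^{2p-1}}{\varepsilon^4\sqrt N}
\le\frac{32(u+1)c^{3u-2}}{\varepsilon^6\sqrt N}.
\]
By the definition of $u$, the last expression equals the stated bound.
\end{proof}

\section{Time-uniform estimates without truncation\label{sec:direct}}

In their conclusion, \citet{CDR} raise the possibility of bounding the
error without truncated potentials. Lemma \ref{lem:local} lends itself
to this, because its proof never uses the fact that $\tilde\Psi_l$
depends on the last $p$ states only. The outcome is the usual Monte
Carlo rate, with no condition linking $\tau$ and $c$.

\begin{thm}\label{thm:direct}
Under Hypotheses 1--3 and \eqref{eq:unif}, for all $n,N,p\ge1$,
\[
\mathcal E_{n,N}^p\le\frac{2c\,e^{3B}\,p}{\sqrt N},\qquad
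B=2\log\frac1\varepsilon+\frac{p_0(p_0-1)}2\log c+\frac{2\phi\tau}{(1-\tau)^2}.
\]
\end{thm}

\begin{proof}
Define $W_x$, $G_i$, $g_i$, $\omega_i$ and $r_i$ as before, but with
$\tilde\Psi_l=\Psi_l$. Then \eqref{eq:sum} holds with $\theta_i=0$, and
it suffices to prove that $r_i\le e^B$ and
$\sum_{i=0}^n\omega_i\le2pe^{2B}$.

For $q\ge0$, call two paths in $E^{i+1}$ \emph{$q$-close} if their last
$q\wedge(i+1)$ states coincide. By Hypotheses 2 and 3, the values of a
potential at two $k$-close paths have ratio at most $e^{\beta_k}$, where
$\beta_k=\log c$ for $k<p_0$ and $\beta_k=2\phi\tau^k$ for $k\ge p_0$.
Appending the same $k$ states to two $q$-close paths makes them
$(q+k)$-close. Hence, for $q$-close paths $x$ and $x'$,
\[
e^{-B_q}W_{x'}\le W_x\le e^{B_q}W_{x'},\qquad
B_q=2\log(1/\varepsilon)\,\mathbf 1_{\{q=0\}}+\sum_{k>q}\beta_k.
\]
Note that
$\sum_{q\ge0}B_q=2\log(1/\varepsilon)+\sum_{k\ge1}k\beta_k\le B$. Any
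two paths are $0$-close, so $r_i\le e^B$.

Let $v_i(q)$ be the supremum of $g_i(x)-g_i(x')$ over $q$-close pairs,
so that $v_i(0)=\omega_i$. Put $P_x=W_x/W_x(1)$ and $s_q=e^{-2B_q}$. For
$i<n$ and $q$-close $x,x'\in E^{i+1}$, each of $P_x$ and $P_{x'}$ is the
sum of $s_qP_{x'}$ and a nonnegative measure of mass $1-s_q$. Insert
these decompositions in \eqref{eq:tower} with $k=i+1$. The common part
compares the values of $g_{i+1}$ at $(q+1)$-close paths, so
\[
v_i(q)\le s_q\,v_{i+1}(q+1)+(1-s_q)\,v_{i+1}(0).
\]
The sums $V_q=\sum_{i=0}^nv_i(q)$ therefore satisfy
$V_q\le v_n(q)+s_qV_{q+1}+(1-s_q)V_0$, that is,
\[
s_q(V_0-V_{q+1})\le(V_0-V_q)+v_n(q).
\]
As $0<s_q\le1$, induction on $q$ gives
\[
s_0\cdots s_q\,(V_0-V_{q+1})\le v_n(0)+\cdots+v_n(q).
\]
The right-hand side is at most $2p$, since $g_n=f$ gives $v_n(k)\le2$
for all $k$, and $v_n(k)=0$ for $k\ge p$. Now take $q=n$. Two
$(n+1)$-close paths in $E^{i+1}$, $i\le n$, are equal, so $V_{n+1}=0$.
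Since $s_0\cdots s_n\ge e^{-2B}$, we obtain $V_0\le2pe^{2B}$.
\end{proof}

\section{Conclusion}

The bound of \citet{CDR} follows from a one-step identity for the actual
particle system and a contraction estimate for deterministic functions.
Two questions remain. The constant in Theorem \ref{thm:direct} grows
quickly as $\tau$ approaches one, and we have not tried to optimise it.
Also, that theorem requires the uniform bounds \eqref{eq:unif}, which
typically fail for unbounded observations, whereas Theorem
\ref{thm:main} does not. It would be useful to know when the rate
$1/\sqrt N$ persists after averaging over such observations.

\end{document}
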